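\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sink}{\mathcal{S}_{\rm sink}}
\newcommand{\df}{\doteq}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\QED}{\quad$\bullet$}

\begin{document}
\title{Stochastic Stability of Perturbed Learning Automata: Exact Selection and the Joint Limit of Small Step-Size and Rare Trembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Selection by Perturbed Learning Automata}
\institute{}
\maketitle

\begin{abstract}
Perturbed learning automata are payoff-based learning rules with a constant step-size $\epsilon$ and a tremble probability $\lambda$. For fixed $\epsilon$, their invariant measures are known to converge, as $\lambda\to0$, to the invariant distribution of an implicitly defined chain on the pure profiles. This paper computes the small-$\epsilon$ asymptotics of that chain, prefactors included, in every finite game with bounded, nonnegative and possibly noisy utility measurements of positive mean. The outcome is an explicit limit distribution $\pi^*$, which corrects a resistance rule proposed in earlier work. We then bound the distance of the invariant measures from $\pi^*$ uniformly in both parameters. They converge to $\pi^*$ whenever $\epsilon\to0$ and $\liminf\epsilon\log(1/\lambda)$ exceeds an explicit constant $\kappa$ of the game. No fixed fraction of $\kappa$ suffices for all games: in stag hunts, more frequent trembles select the opposite equilibrium.
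\end{abstract}

\section{Introduction}\label{sec:Intro}

A learning automaton keeps a probability distribution over its actions and moves it towards the action just played, by an amount proportional to the reward. It needs no model of the game and does not observe the other agents, which makes it attractive for distributed optimization. A designer who uses such automata has to choose a step-size $\epsilon$ and a tremble probability $\lambda$, and would like to know which action profiles will then be played.

Chasparis \cite[Theorem~1]{Ch17} gave an answer for all games with positive utilities. For fixed $\epsilon$ and $\lambda\to0$, the invariant measures converge weakly to the invariant distribution $\pi^\epsilon$ of a finite chain $\hat P$ on the pure profiles. Two questions remain. First, the entries of $\hat P$ are absorption probabilities that are not evaluated, and $\pi^\epsilon$ charges every profile, so the theorem does not say which profiles are selected. Second, it gives no rate, and so does not say how small $\lambda$ must be in relation to $\epsilon$.

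The present paper addresses both questions, without structural assumptions on the game. We determine every entry of $\hat P$ up to a factor $1+O(\epsilon)$ and obtain an explicit distribution $\pi^*$. We then show that \emph{every invariant measure lies within Wasserstein distance}
\begin{equation*}
C\left(\epsilon+\lambda\,\epsilon^{-2-\ell}\log(2+1/\epsilon)\,\ee^{\kappa/\epsilon}\right)
\end{equation*}
\emph{of $\pi^*$}, where $\kappa$ and $\ell$ are explicit constants of the game. The exponential factor reflects a real effect. In a family of stag hunts, the limit of \cite{Ch17} selects the safe equilibrium, while slightly larger, still exponentially small, values of $\lambda$ select the efficient one.

Section~\ref{sec:RL} describes the dynamics and earlier work. Section~\ref{sec:Conv} states and discusses the results (Theorems~\ref{Th:Main} and~\ref{Th:Sharp}). Section~\ref{sec:Tech} contains their proofs, and Section~\ref{sec:Concl} lists what remains open.

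{\bf Notation:}
\begin{itemize}
\item $\Delta(B)$ is the simplex of probability vectors supported on a finite set $B$, and $e_j$ is its vertex at $j$.
\item $\Ind$ denotes an indicator, $\delta_s$ a Dirac measure, and $\Exp[X;E]\df\Exp[X\,\Ind_E]$.
\item $\|\mu-\nu\|\df\sup_E|\mu(E)-\nu(E)|$ is the total variation distance.
\item $C$ and $c$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the game, including its measurement laws and the bound $\bar u$ below.
\end{itemize}

\section{Reinforcement Learning}\label{sec:RL}

\subsection{Terminology}

There are $n$ agents with finite action sets $\cA_1,\dots,\cA_n$. The set of action profiles is $\cA\df\prod_i\cA_i$, and we assume $|\cA|\ge2$. When $\alpha\in\cA$ is played, a vector $\xi=(\xi_1,\dots,\xi_n)$ of \emph{utility measurements} is drawn from a law $\Lambda_\alpha$. The \emph{utility} $u_i(\alpha)$ is the mean of $\xi_i$ under $\Lambda_\alpha$. The following is assumed throughout.

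\begin{property}[Positive mean utility]\label{P:Pos}
There are constants $\bar u\ge\underline u>0$ such that every $\Lambda_\alpha$ is supported in $[0,\bar u]^n$ and $u_i(\alpha)\ge\underline u$ for all $i$ and $\alpha$.
\end{property}

The setting of \cite{Ch17} is the \emph{noiseless} case $\xi_i=u_i(\alpha)$. Measurements in $\{0,1\}$ give the linear reward-inaction scheme.

An \emph{edge} $s\to s'$ is an ordered pair of profiles that differ in the action of exactly one agent $i$. It is \emph{improving}, \emph{neutral} or \emph{worsening} when $u_i(s')-u_i(s)$ is positive, zero or negative, respectively. A game \emph{without ties} has no neutral edge. A \emph{sink equilibrium} (cf.\ \cite{GMV05}) is a closed communicating class of the graph formed by the improving and neutral edges. The union of the sink equilibria is denoted by $\Sink$.

\subsection{Reinforcement-learning algorithm}

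Agent $i$ maintains a strategy $x_i\in\Delta(\cA_i)$ and follows Table~\ref{Tb:Alg}, with parameters $0<\epsilon<1/\bar u$ and $0<\lambda\le1$. The case $\lambda=0$ is called \emph{unperturbed}. We write the strategy update of all agents as $x(t+1)=\cR_\omega x(t)$, where $\omega=(\alpha(t+1),\xi(t+1))$.

\begin{table}[t]
\fbox{\begin{minipage}{0.96\textwidth}
Round $t+1$ consists of three steps.
\begin{enumerate}
\item Independently of the others, agent $i$ \emph{trembles} with probability $\lambda$ and then draws $\alpha_i(t+1)$ uniformly from $\cA_i$. Otherwise it draws $\alpha_i(t+1)$ from $x_i(t)$.
\item Given everything so far, $\xi(t+1)$ is drawn from $\Lambda_{\alpha(t+1)}$.
\item Agent $i$ sets $x_i(t+1)=x_i(t)+\epsilon\,\xi_i(t+1)\,[e_{\alpha_i(t+1)}-x_i(t)]$.
\end{enumerate}
\end{minipage}}
\caption{Perturbed learning automata.}\label{Tb:Alg}
\end{table}

\subsection{Related work}

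\subsubsection*{Perturbed learning automata}

The algorithm goes back to \cite{CS12}. The reduction to $\hat P$ in \cite{Ch17} uses a lifted chain from the study of aspiration learning \cite{CAS13}, and we use the same device. The closest later work is \cite{Ch19}. Its Section~V approximates $\hat P_{ss'}$ by the probability that the new action is played without interruption. This gives each edge a resistance proportional to $1/u_i(s')$, and leads to a minimum-resistance selection rule \cite[Theorem~5.1]{Ch19}. That probability is only a lower bound. We show that the true exponents are different, and that the rule can select the wrong equilibrium (Section~\ref{sec:Disc}). The recent paper \cite{Ch25} carries the reduction at fixed $\epsilon$ over to a modified algorithm with aspiration levels and small measurement noise.

\subsubsection*{A single automaton}

After one tremble from a pure profile, the dynamics reduce to a linear learning model with two absorbing barriers \cite{Karlin53,Norman68}. Norman \cite{Norman68} bounded its absorption probabilities by comparison with sub- and superharmonic functions. Further bounds appear in \cite{LPT04}. We keep Norman's comparison method, but apply it to test functions of the classical WKB form, for which the upper and lower bounds agree up to a factor $1+O(\epsilon)$.

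\subsubsection*{Rare mutations in finite models}

Selection by spanning trees is due to Freidlin and Wentzell \cite{FW}, and was developed for games by Young \cite{Young93}. Reductions to a chain on pure states are known for imitation in finite populations \cite{FI06,VH16}, and their connection with sink equilibria underlies \cite{AlphaRank}. Wu et al.\ \cite{Wu12} ask how small the mutation rate must be for such a reduction to be accurate, and find that exponential smallness can be needed. These are finite-state models with closed-form fixation probabilities, and their results do not cover Table~\ref{Tb:Alg}.

\subsection{Objective}

We wish to replace the implicit limit of \cite{Ch17} by an explicit distribution, and its qualitative convergence by an estimate that holds for all $\epsilon$ and $\lambda$ at once. We also wish to know whether the resulting restriction on $\lambda$ is needed.

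\section{Convergence Analysis}\label{sec:Conv}

\subsection{Terminology and notation}

The pair $Z_t=(\alpha(t),x(t))$ is a Markov chain on the compact space $\cZ\df\cA\times\prod_i\Delta(\cA_i)$. Its transition probability function (t.p.f.) is $P_\lambda$, and $P\df P_0$. Let $Q$ be the t.p.f.\ of a round in which exactly one agent, chosen uniformly, trembles. All of these depend on $z=(\alpha,x)$ only through $x$. The symbols $\Prob_x$ and $\Exp_x$ refer to the unperturbed process. Since $P_\lambda$ maps continuous functions to continuous functions, it has an invariant probability measure (p.m.).

A \emph{pure strategy state} is a state $(\alpha,x)$ with $x_i=e_{\alpha_i}$ for all $i$. We identify the set $\cS$ of these states with $\cA$. By Proposition~\ref{Pr:Lock} below, the unperturbed process converges almost surely to some $Z_\infty\in\cS$. Let $\Pi(z,\cdot)$ be the law of this limit. The finite chain of \cite{Ch17} is
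\begin{equation*}
\hat P_{ss'}\df Q\Pi(s,\{s'\}),\qquad s,s'\in\cS .
\end{equation*}

We use the distances
\begin{equation*}
d(x,x')\df\tfrac12\sum_{i,j}|x_{ij}-x'_{ij}|,\qquad
D(z,z')\df\min\{1,\ \Ind_{\alpha\ne\alpha'}+d(x,x')\}.
\end{equation*}
The Wasserstein distance $W(\mu,\nu)$ is the infimum of $\Exp[D(Z,Z')]$ over couplings of $\mu$ and $\nu$. It metrizes weak convergence, and equals $\|\mu-\nu\|$ for measures on $\cS$. Finally, set
\begin{equation*}
\eta\df\epsilon\underline u,\qquad M\df\epsilon^{-2}\log(2+1/\epsilon).
\end{equation*}

\subsection{Stochastic stability}

Fix an edge $s\to s'$ of agent $i$. Let $X$ and $X'$ be distributed as the measurement of agent $i$ at $s$ and at $s'$, with means $a\df u_i(s)$ and $b\df u_i(s')$. For $y\in[0,1]$ and $\theta\in\mathbb R$, put
\begin{equation}\label{eq:G}
G(y,\theta)\df\Exp\int_0^{X'}\ee^{\theta(1-y)v}\,dv-\Exp\int_0^{X}\ee^{-\theta yv}\,dv .
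\end{equation}

\begin{proposition}\label{Pr:Root}
For each $y\in[0,1]$, the equation $G(y,\theta)=0$ has a unique root $\theta(y)$. This root is smooth on $[0,1]$ and has the sign of $a-b$.
\end{proposition}
\begin{proof}
The function $G$ is smooth. Its partial derivative $G_\theta$ is positive for all $y\in[0,1]$, because $a,b>0$. As $\theta\to+\infty$, $G$ tends to $+\infty$ if $y<1$, and to $b$ if $y=1$. As $\theta\to-\infty$, it tends to $-\infty$ if $y>0$, and to $-a$ if $y=0$. The claims follow from the implicit function theorem and $G(y,0)=b-a$. \QED
\end{proof}

Define
\begin{equation*}
V(y)\df\int_0^y\theta(v)\,dv,\qquad
\Gamma(y)\df\int_0^y\theta'(v)\,\frac{G_{\theta\theta}(v,\theta(v))}{2\,G_\theta(v,\theta(v))}\,dv .
\end{equation*}

\begin{definition}[Resistance, order and weight of an edge]\label{def:Edge}
The numbers $r_{ss'}\ge0$, $k_{ss'}\in\{0,1\}$ and $\gamma_{ss'}>0$ are given by
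\begin{equation*}
\big(r_{ss'},\ k_{ss'},\ n|\cA_i|\,\gamma_{ss'}\big)\df
\begin{cases}
\big(0,\ 0,\ a|\theta(0)|\big) & \text{if } b>a,\\
\big(0,\ 1,\ a\big) & \text{if } b=a,\\
\big(V(1),\ 0,\ a\,\theta(1)\,\ee^{\Gamma(1)}\big) & \text{if } b<a.
\end{cases}
\end{equation*}
\end{definition}

For $j=1,2$, let $\cG_j$ be the set of spanning forests of $\cS$ that consist of $j$ trees, with all edges directed towards the roots. For a forest $g$, let $r(g)$ and $k(g)$ be the sums of $r_{ss'}$ and $k_{ss'}$ over its edges, and let $\gamma(g)$ be the product of the $\gamma_{ss'}$. Let $(r_j,k_j)$ be the lexicographic minimum of $(r(g),k(g))$ over $\cG_j$, and let $\cG^*\subset\cG_1$ be the set of trees attaining $(r_1,k_1)$. Set
\begin{equation}\label{eq:pistar}
\pi^*_s\df\frac{\sum_{g\in\cG^*\text{ rooted at }s}\gamma(g)}{\sum_{g\in\cG^*}\gamma(g)},
\qquad \kappa\df r_1-r_2,\qquad \ell\df k_1-k_2 .
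\end{equation}
Let $r_{\min}$ be the least resistance of a worsening edge, or $\infty$ if there is none. Let $q\ge0$ be the least integer such that every profile has a path to $\Sink$ with no worsening edge and at most $q$ neutral edges. None of these quantities depends on $\epsilon$ or $\lambda$. In a game without ties, $\ell=q=0$.

\begin{theorem}[Stochastic Stability]\label{Th:Main}
Assume Property~\ref{P:Pos}. For all $0<\epsilon<1/\bar u$, all $0<\lambda\le1$ and every invariant p.m.\ $\mu$ of $P_\lambda$, the following hold.
\begin{itemize}
\item[(a)] For every edge,
\begin{equation}\label{eq:Phat}
\hat P_{ss'}=\gamma_{ss'}\,\epsilon^{k_{ss'}}\exp\big(-r_{ss'}/\epsilon+O(\epsilon)\big),
\end{equation}
and the other off-diagonal entries of $\hat P$ vanish. The unique invariant distribution $\pi^\epsilon$ of $\hat P$ satisfies $\|\pi^\epsilon-\pi^*\|\le C\epsilon$, and $\pi^*(\Sink)=1$.
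\item[(b)] We have
\begin{equation*}
W(\mu,\pi^\epsilon)\le C\,\lambda M\,\epsilon^{-\ell}\,\ee^{\kappa/\epsilon}.
\end{equation*}
In particular, $\mu\to\pi^*$ weakly along every sequence of parameters with $\epsilon\to0$ and $\liminf\epsilon\log(1/\lambda)>\kappa$.
\item[(c)] We have
\begin{equation*}
\int_\cZ D(z,\Sink)\,\mu(dz)\le C\epsilon^{-q}\big(\lambda M+\ee^{-r_{\min}/\epsilon}\big).
\end{equation*}
\item[(d)] For every $z\in\cZ$ and $t\ge1$, the inequalities in (b) and (c) also hold for the time average $\frac1t\sum_{\tau=1}^tP_\lambda^\tau(z,\cdot)$ in place of $\mu$, with $\lambda M$ replaced by $\lambda M+1/(\lambda t)$.
\end{itemize}
\end{theorem}

The second theorem concerns symmetric two-agent games with actions $1$ and $2$. In such a game, $u(j,j')$ is the utility of playing $j$ against $j'$, and $s_j\df(j,j)$.

\begin{theorem}[Sharpness of the exponent]\label{Th:Sharp}
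Let $0<\vartheta<1$ and $A\ge27/(1-\vartheta)$. Consider the noiseless stag hunt
\begin{equation*}
u(1,1)=u(1,2)=1,\qquad u(2,1)=1/3,\qquad u(2,2)=A .
\end{equation*}
Then $\kappa>0$ and $\pi^*=\delta_{s_1}$. However, the invariant p.m.'s of $P_\lambda$ converge weakly to $\delta_{s_2}$ along every sequence with $\epsilon\to0$ and $\ee^{-\vartheta\kappa/\epsilon}\le\lambda\le\epsilon^7$.
\end{theorem}

\subsection{Discussion}\label{sec:Disc}

For fixed $\epsilon$, Theorem~\ref{Th:Main}(b) recovers \cite[Theorem~1]{Ch17} with the rate $O(\lambda)$. This order is optimal. Indeed, let $\epsilon\bar u\le1/4$ and $|\cA_i|\ge2$. In each round, agent $i$ plays a least likely action with probability at least $\lambda/|\cA_i|$, and then $D(Z_t,\cS)\ge1/4$. Hence $W(\mu,\pi^\epsilon)\ge\lambda/(4|\cA_i|)$.

The constant $\kappa$ is the usual exponent of the relaxation time of a chain with rare transitions \cite{FW}. \emph{It vanishes exactly when the game has one sink equilibrium.} In that case some spanning tree has no worsening edge, so $r_1=r_2=0$. Otherwise every spanning tree has an edge leaving a sink equilibrium, and deleting that edge shows $r_2<r_1$.

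Thus, in a game without ties that has one sink equilibrium, $\lambda M\to0$ already gives convergence to $\pi^*$ as $\epsilon\to0$. With several sink equilibria, a polynomially small $\lambda$ still confines play to $\Sink$. For instance, in a weakly acyclic game without ties, $\Sink$ is the set of pure Nash equilibria. With $\lambda=\epsilon^3$ and $t\ge\epsilon^{-4}$, part (d) bounds the expected fraction of non-Nash rounds among the first $t$ by $C\epsilon\log(2+1/\epsilon)$.

In the noiseless case the edge data can be described further. On an improving edge, $\sigma=a|\theta(0)|$ is the positive root of $\sigma=1-\ee^{-\sigma b/a}$. So one tremble towards a better action succeeds with a probability that does not vanish with $\epsilon$. For a worsening edge, write $r(a,b)$ for the resistance.

\begin{proposition}[Noiseless resistances]\label{Pr:Bounds}
In the noiseless case with $a>b$, the root $\theta=\theta(y)$ satisfies
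\begin{equation}\label{eq:thetalow}
\frac1b-\frac1a\le\frac\theta2+\min\Big\{\frac\theta2,\frac{a\theta^2}{12}\Big\}
\end{equation}
for all $y$. Moreover, $1/b-1/a\le r(a,b)<1.645/b$.
\end{proposition}
\begin{proof}
Let $\beta(t)\df t/(\ee^t-1)$, with $\beta(0)=1$. The equation $G=0$ reads $\beta(\theta b(1-y))/b=\beta(-\theta ay)/a$. Since $\beta(t)+t/2=(t/2)\coth(t/2)$, we have
\begin{equation*}
1-t/2\le\beta(t)\le1-t/2+\min\{|t|/2,\ t^2/12\}.
\end{equation*}
These bounds give (\ref{eq:thetalow}), and hence the lower bound on $r$. Multiplying $G=0$ by $\theta y(1-y)$ gives $y\ee^{\theta b(1-y)}+(1-y)\ee^{-\theta ay}=1$. Thus $b\,\theta(y)\le-\log(y)/(1-y)$ on $(0,1)$, and the right-hand side has integral $\sum_{j\ge1}j^{-2}<1.645$. \QED
\end{proof}

Suppose that $s_1$ and $s_2$ are strict equilibria of a noiseless symmetric two-action game. The edges leaving them have resistances
\begin{equation}\label{eq:twobytwo}
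\rho_1=r\big(u(1,1),u(2,1)\big),\qquad \rho_2=r\big(u(2,2),u(1,2)\big),
\end{equation}
and all other edges are improving. If $\rho_1>\rho_2$, the optimal trees have one worsening edge, which leaves $s_2$, and they are rooted at $s_1$. Also $r_2=0$. Hence $\pi^*=\delta_{s_1}$ and $\kappa=\rho_2$.

As an example, take $u(1,1)=10$, $u(2,1)=9$, $u(2,2)=1000$ and $u(1,2)=80$. Inequality (\ref{eq:thetalow}) gives $\rho_1>0.021$, while $\rho_2<1.645/80<0.021$. So $\pi^\epsilon\to\delta_{s_1}$. With the resistances $1/u_i(s')$ of \cite{Ch19}, the cheapest tree is instead rooted at $s_2$. It costs $\frac19+\frac2{1000}$, against $\frac1{80}+\frac1{10}+\frac1{1000}$ for the root $s_1$ and more for the other two roots.

\section{Technical Derivation}\label{sec:Tech}

\subsection{Unperturbed Process}

For a product set $B=\prod_iB_i\subset\cA$, let $w_i(x)\df\sum_{j\in B_i}x_{ij}$ and $p_B(x)\df\prod_iw_i(x)$. We write $p_\alpha$ when $B=\{\alpha\}$. We also use the finer distance
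\begin{equation*}
\varrho(z,z')\df\min\{1,\ \Ind_{\alpha\ne\alpha'}+d(x,x')/\eta\}\ \ge\ D(z,z'),
\end{equation*}
and its Wasserstein distance $W_\varrho\ge W$.

The first bound in the next proposition is a multi-agent form of \cite[Corollary~1(a)]{LPT04}. Part (b) is the standard contraction argument for distance-diminishing models \cite{Norman72}.

\begin{proposition}[Persistence and coupling]\label{Pr:Basic}
\begin{itemize}
\item[(a)] Let $E_t$ be the event that $\alpha(1),\dots,\alpha(t)\in B$. For all $t$ and $i$,
\begin{equation*}
\Prob_x[E_t]\ge p_B(x)^{1/\eta},\qquad \Exp_x[1-w_i(x(t));E_t]\le(1-\eta)^t .
\end{equation*}
\item[(b)] Unperturbed processes started at $x$ and $x'$ can be coupled so that, with probability at least $1-d(x,x')/\eta$, they play the same profile in every round and their strategies stay within distance $d(x,x')$. The same is true if the first round of both is governed by $Q$.
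\end{itemize}
\end{proposition}
\begin{proof}
(a) When $\alpha\in B$ is played, $w_i$ becomes $w_i'=(1-\epsilon\xi_i)w_i+\epsilon\xi_i$. So $1-w_i$ is multiplied by a factor of conditional mean at most $1-\eta$, which gives the second bound.

For the first, assume $p_B(x)>0$. By concavity, $\log w_i'\ge(1-\epsilon\xi_i)\log w_i$. By Jensen's inequality, given that $\alpha\in B$ is played, the new value of $p_B^{1/\eta}$ has mean at least $p_B(x)^{(1-\eta)/\eta}$. A profile of $B$ is played with probability $p_B(x)$. Hence $p_B(x(t))^{1/\eta}\,\Ind_{E_t}$ is a submartingale, and it is at most $\Ind_{E_t}$.

(b) While the two processes have agreed, couple each agent's two draws maximally, and use the same measurement if the profiles coincide. In a round governed by $Q$, use the same trembling agent and the same uniform action. The profiles differ in round $t+1$ with conditional probability at most $d(x(t),x'(t))$. If they agree, $x_i-x_i'$ is multiplied by $1-\epsilon\xi_i\in(0,1]$, whose conditional mean is at most $1-\eta$. The probability of ever disagreeing is therefore at most $\sum_{t\ge0}(1-\eta)^td(x,x')$. \QED
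\end{proof}

A \emph{face} is a set $F=\prod_i\Delta(B_i)$. Faces are invariant under the unperturbed process. Put
\begin{equation*}
F_\delta\df\{x\in F:\ x_{ij}\ge\delta\text{ for all $i$ and all $j\in B_i$}\}.
\end{equation*}
The next proposition rules out long stays inside a face. Its proof uses the volume that is known to be preserved by the multi-population replicator equation (see \cite{HS98}). Away from the boundary, the discrete random dynamics turn out to preserve this volume exactly.

\begin{proposition}[Exit from the interior of a face]\label{Pr:Exit}
Let $F$ be a face of positive dimension, let $\epsilon$ be sufficiently small, and let $\delta\df2\epsilon\bar u$. From every $x\in F$, with probability at least $1/2$, the unperturbed process visits $F\setminus F_{2\delta}$ within $CM$ rounds.
\end{proposition}
\begin{proof}
\emph{Step 1: an invariance identity.} On the relative interior of $F$, let
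\begin{equation*}
m(dx)\df\frac{dx}{\prod_i\prod_{j\in B_i}x_{ij}} .
\end{equation*}
Here $dx$ is Lebesgue measure in the coordinates obtained by dropping one action of each agent. It does not depend on which actions are dropped. For a function $H$ of $\omega=(\alpha,\xi)$, write $\langle H\rangle_x\df\sum_{\alpha\in B}p_\alpha(x)\int H(\alpha,\xi)\,\Lambda_\alpha(d\xi)$.

Fix $\omega$ and drop the actions $\alpha_i$. Then
\begin{equation*}
p_\alpha(x)\,m(dx)=\prod_i\prod_{j\in B_i\setminus\{\alpha_i\}}\frac{dx_{ij}}{x_{ij}} .
\end{equation*}
The map $\cR_\omega$ multiplies each of these coordinates by a positive constant, so it preserves this measure. Its image $\{y\in F:y_{i\alpha_i}\ge\epsilon\xi_i\text{ for all }i\}$ contains $F_\delta$. Consequently, for bounded measurable $H(\omega,y)$ that vanishes when $y\notin F_\delta$,
\begin{equation}\label{eq:Inv}
\int\langle H(\omega,\cR_\omega x)\rangle_x\,m(dx)=\int\langle H(\omega,y)\rangle_y\,m(dy).
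\end{equation}
A coordinate moves by at most $\epsilon\bar u$ in one round, so
\begin{equation}\label{eq:Half}
y=\cR_\omega x\in F_\delta\quad\Longrightarrow\quad x_{ij}\ge y_{ij}/2\ \text{ for all $i$ and $j\in B_i$}.
\end{equation}
In particular, all the integrals below are finite.

\emph{Step 2: contraction in $L^2(m)$.} Let $f$ be bounded, measurable and zero outside $F_\delta$. Write $f_\omega(x)\df f(\cR_\omega x)$, so that $Pf=\langle f_\omega\rangle$. By (\ref{eq:Inv}),
\begin{equation*}
\mathcal E\df\int\langle(f_\omega-Pf)^2\rangle\,dm=\|f\|_2^2-\|Pf\|_2^2 .
\end{equation*}
Some agent $i$ has two actions $j,j'\in B_i$, and $1/y_{ij}+1/y_{ij'}\ge4$. We may therefore choose $j$ so that
\begin{equation*}
J\df\int\frac{f(y)^2}{y_{ij}}\,m(dy)\ge2\|f\|_2^2 .
\end{equation*}
Let $\chi(\omega,x)\df\Ind_{\alpha_i=j}/x_{ij}-1$. Then $\langle\chi\rangle_x=0$ and $\langle\chi^2\rangle_x\le1/x_{ij}$. We estimate $I\df\int\langle\chi f_\omega^2\rangle\,dm$ from both sides.

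By (\ref{eq:Inv}), with $x=\cR_\omega^{-1}y$,
\begin{equation*}
I=\int f(y)^2\Big\langle\Ind_{\alpha_i=j}\Big(\frac1{x_{ij}}-\frac1{y_{ij}}\Big)\Big\rangle_y\,m(dy).
\end{equation*}
If $\alpha_i=j$, then $x_{ij}\le y_{ij}$ and $y_{ij}-x_{ij}=\epsilon\xi_i(1-x_{ij})\ge\epsilon\xi_i(1-y_{ij})$. The bracket is thus at least $\eta(1-y_{ij})/y_{ij}$, and
\begin{equation*}
I\ge\eta\,(J-\|f\|_2^2)\ge\eta J/2 .
\end{equation*}

For the upper bound, (\ref{eq:Inv}) and (\ref{eq:Half}) give
\begin{align*}
\int\langle\chi^2f_\omega^2\rangle\,dm&\le\int f(y)^2\Big(\frac4{y_{ij}}+1\Big)m(dy)\le5J,\\
\int\langle\chi^2\rangle(Pf)^2\,dm&\le\int\langle f_\omega^2/x_{ij}\rangle\,dm\le2J .
\end{align*}
Since $\langle\chi\rangle=0$, the Cauchy--Schwarz inequality yields
\begin{equation*}
I=\int\big\langle(f_\omega-Pf)\,\chi\,(f_\omega+Pf)\big\rangle\,dm\le(\sqrt5+\sqrt2)\sqrt{\mathcal EJ}\le4\sqrt{\mathcal EJ}.
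\end{equation*}
The two bounds on $I$ show that $\mathcal E\ge\eta^2J/64$. Therefore
\begin{equation}\label{eq:Gap}
\|Pf\|_2^2\le(1-\eta^2/32)\,\|f\|_2^2 .
\end{equation}

\emph{Step 3: a pointwise bound.} Let $v_t(x)\df\Prob_x[x(0),\dots,x(t)\in F_\delta]$, so that $v_{t+1}=\Ind_{F_\delta}Pv_t$. By (\ref{eq:Gap}),
\begin{equation}\label{eq:vt}
\int v_t^2\,dx\le\|v_t\|_2^2\le m(F_\delta)\,\ee^{-\eta^2t/32}\le C\epsilon^{-C}\ee^{-\eta^2t/32}.
\end{equation}
Suppose that the process from $x$ stays in $F_{2\delta}$ at times $0,\dots,t$ with probability at least $1/2$. By Proposition~\ref{Pr:Basic}(b), $v_t(y)\ge1/4$ for all $y\in F$ with $d(x,y)\le\eta/4$. These points include the image of $F$ under the homothety with center $x$ and ratio $\eta/(4n)$. Their volume is thus at least $c\epsilon^{\dim F}$, and (\ref{eq:vt}) forces $t\le CM$. \QED
\end{proof}

Define the \emph{lock-in time} $\zeta\df\inf\{t\ge1:\alpha(\tau)=\alpha(t)\text{ for all }\tau\ge t\}$. When it is finite, let $Z_\infty$ be the pure strategy state of $\alpha(\zeta)$.

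\begin{proposition}[Convergence to pure strategy states]\label{Pr:Lock}
For all $0<\epsilon<1/\bar u$, all initial states and all $t\ge0$,
\begin{equation}\label{eq:Lock}
\Prob_x[\zeta>t]\le C\ee^{-c\sqrt{t/M}},\qquad
\sum_{\tau\ge0}\Exp_x[\varrho(Z_\tau,Z_\infty)]\le CM .
\end{equation}
In particular, $Z_t\to Z_\infty$ almost surely.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:Lock1}
\inf_x\Prob_x[\zeta\le CM]\ge c .
\end{equation}
For small $\epsilon$, we use induction on the dimension of a face $F$ containing $x$. In dimension zero, $\zeta=1$. In positive dimension, Proposition~\ref{Pr:Exit} shows that, with probability at least $1/2$, some $x_{ij}$ with $j\in B_i$ is below $4\epsilon\bar u$ within $CM$ rounds. At the first such time, apply Proposition~\ref{Pr:Basic}(a) to the set of profiles with $\alpha_i\ne j$. By Markov's inequality, $\lceil M\rceil$ rounds later we have $x_{ij}\le\epsilon^2$ with probability at least
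\begin{equation*}
(1-4\epsilon\bar u)^{1/\eta}-\epsilon^{-2}(1-\eta)^{M}\ge c .
\end{equation*}
The strategy profile is then within distance $\epsilon^2$ of a face of lower dimension. Couple it with a process started in that face. By Proposition~\ref{Pr:Basic}(b), the coupling fails with probability $O(\epsilon)$, so the induction hypothesis completes the step.

This proves (\ref{eq:Lock1}) for $\epsilon$ below some $\epsilon_0>0$. For $\epsilon\ge\epsilon_0$, Proposition~\ref{Pr:Basic}(a), applied to a most likely profile, gives $\Prob_x[\zeta=1]\ge|\cA|^{-1/(\epsilon_0\underline u)}$.

Now fix an integer $N\le CM$ with $\inf_x\Prob_x[\zeta\le N]\ge c$ and $n(1-\eta)^N\le\eta/4$. For $t\ge1$ and $l\ge0$, Proposition~\ref{Pr:Basic}(a) with $B=\{\alpha(t)\}$ gives
\begin{equation}\label{eq:Run}
\Exp_x\Big[\sum_i\big(1-x_{i\alpha_i(t)}(t+l)\big);\ \alpha(t)=\dots=\alpha(t+l)\Big]\le n(1-\eta)^l .
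\end{equation}
The left-hand side bounds the probability that the first change of profile after round $t$ occurs in round $t+l+1$. Let $j\ge1$ and sum over $l\ge jN$. The probability that $\alpha(t)=\dots=\alpha(t+jN)$ and yet $\zeta>t$ is then at most $n(1-\eta)^{jN}/\eta\le4^{-j}$.

Divide the first $j(j+1)N$ rounds into $j$ blocks of equal length. Whatever the past, the profile is constant from the $N$th round of a block to its end with probability at least $c$. Hence
\begin{equation*}
\Prob_x[\zeta>j(j+1)N]\le(1-c)^j+j4^{-j}.
\end{equation*}
This gives the first bound in (\ref{eq:Lock}), and so $\Exp_x[\zeta]\le CM$.

By (\ref{eq:Run}), $\Exp_x[\varrho(Z_{t+l},Z_\infty)]\le\Prob_x[\zeta>t]+n(1-\eta)^l/\eta$. Use this with $t=\lceil\tau/2\rceil$ and $l=\lfloor\tau/2\rfloor$ for $\tau\ge2N$, and use $\varrho\le1$ for $\tau<2N$. The sum in (\ref{eq:Lock}) is at most $2N+2\Exp_x[\zeta]+1/(2\eta)\le CM$. \QED
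\end{proof}

\subsection{Decomposition of perturbed t.p.f.}

We use the decomposition of \cite{CAS13,Ch17}. Let $\varphi\df1-(1-\lambda)^n\in[\lambda,n\lambda]$, and let $Q_\lambda$ be the t.p.f.\ of a round conditioned on at least one tremble. Then $P_\lambda=(1-\varphi)P+\varphi Q_\lambda$. Under this conditioning, two or more agents tremble with probability at most $n^2\lambda$. Hence $\|Q_\lambda(z,\cdot)-Q(z,\cdot)\|\le n^2\lambda$. The resolvent and the lifted t.p.f.\ are
\begin{equation*}
R_\lambda\df\varphi\sum_{t\ge0}(1-\varphi)^tP^t,\qquad P_\lambda^L\df Q_\lambda R_\lambda .
\end{equation*}
Since $R_\lambda-(1-\varphi)PR_\lambda$ is $\varphi$ times the identity, every p.m.\ $\mu$ satisfies
\begin{equation}\label{eq:Lift}
\mu-\mu P_\lambda^L=\varphi^{-1}(\mu-\mu P_\lambda)R_\lambda .
\end{equation}

\begin{proposition}[Approximate invariance]\label{Pr:Approx}
Let $\mu$ be any p.m.\ on $\cZ$. Put $\nu\df\mu Q_\lambda\Pi$, a p.m.\ on $\cS$, and $\Upsilon\df\lambda M+\|\mu-\mu P_\lambda\|/\lambda$. Then
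\begin{equation*}
W(\mu,\nu)\le C\Upsilon,\qquad\|\nu-\nu\hat P\|\le C\Upsilon .
\end{equation*}
\end{proposition}
\begin{proof}
Run the unperturbed process from $Z_0\sim\mu Q_\lambda$. Let $T$ be independent of it, with $\Prob[T=t]=\varphi(1-\varphi)^t$. Then $Z_T\sim\mu P_\lambda^L$ and $Z_\infty\sim\nu$. By (\ref{eq:Lift}) and (\ref{eq:Lock}),
\begin{equation*}
W_\varrho(\mu,\nu)\le\|\mu-\mu P^L_\lambda\|+\varphi\sum_{t\ge0}\Exp[\varrho(Z_t,Z_\infty)]\le C\Upsilon .
\end{equation*}
This proves the first bound. Proposition~\ref{Pr:Basic}(b) gives $\|Q\Pi(z,\cdot)-Q\Pi(z',\cdot)\|\le\varrho(z,z')$. Therefore
\begin{equation*}
\|\nu-\nu\hat P\|\le\|\mu Q_\lambda\Pi-\mu Q\Pi\|+\|\mu Q\Pi-\nu Q\Pi\|\le n^2\lambda+W_\varrho(\mu,\nu),
\end{equation*}
which is at most $C\Upsilon$. \QED
\end{proof}

\subsection{Invariant p.m. of one-step perturbed process}

\begin{proposition}[Transition probabilities]\label{Pr:Edge}
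Formula (\ref{eq:Phat}) holds for every edge, and the other off-diagonal entries of $\hat P$ vanish.
\end{proposition}
\begin{proof}
Starting from $s$, an agent that does not tremble keeps its pure strategy forever. This proves the second claim. To move along an edge $s\to s'$ of agent $i$, that agent must tremble to $s_i'$, which has probability $1/(n|\cA_i|)$. The probability $y$ that it assigns to $s_i'$ then starts at $\epsilon X'$. In each later round, with fresh copies of $X$ and $X'$,
\begin{equation*}
y\mapsto\begin{cases}y+\epsilon X'(1-y)&\text{with probability }y,\\ y-\epsilon Xy&\text{with probability }1-y.\end{cases}
\end{equation*}
By Proposition~\ref{Pr:Lock}, this chain converges to $0$ or $1$. If $h(y)$ is the probability of the limit $1$, then
\begin{equation}\label{eq:Ph}
\hat P_{ss'}=\Exp[h(\epsilon X')]/(n|\cA_i|).
\end{equation}
Proposition~\ref{Pr:Basic}(a) gives $h(y)\ge y^{1/\eta}$. So $\hat P_{ss'}$ is bounded away from zero when $\epsilon$ is, and it suffices to treat small $\epsilon$.

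For $f\in C^1[0,1]$, the expected increment of $f$ in one round is $\epsilon y(1-y)\,\mathcal Lf(y)$, where
\begin{equation*}
\mathcal Lf(y)\df\Exp\int_0^{X'}f'\big(y+\epsilon(1-y)v\big)\,dv-\Exp\int_0^{X}f'(y-\epsilon yv)\,dv .
\end{equation*}
For a constant $K\in\mathbb R$, define
\begin{equation*}
f_K(y)\df\int_0^y\exp\big(V(v)/\epsilon-\Gamma(v)+K\epsilon v\big)\,dv .
\end{equation*}
Let $|w|\le\bar u$ and $y,\,y+\epsilon w\in[0,1]$. By Taylor's formula,
\begin{equation*}
\frac{f_K'(y+\epsilon w)}{f_K'(y)}=\ee^{(\theta(y)+K\epsilon^2)w}\Big(1+\epsilon\big(\tfrac12\theta'(y)w^2-\Gamma'(y)w\big)+O(\epsilon^2)\Big),
\end{equation*}
with a remainder that is uniform and independent of $K$. Insert $w=(1-y)v$ and $w=-yv$, and compare with (\ref{eq:G}). With $G$ and its derivatives evaluated at $(y,\theta(y))$, we get
\begin{equation*}
\frac{\mathcal Lf_K(y)}{f_K'(y)}=G+\epsilon\big(\tfrac12\theta'G_{\theta\theta}-\Gamma'G_\theta\big)+K\epsilon^2G_\theta+O(\epsilon^2)+O_K(\epsilon^3),
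\end{equation*}
where only the last constant depends on $K$. The first two terms vanish, by the definitions of $\theta$ and $\Gamma$. Also $G_\theta\ge c$ on $[0,1]$. Hence, for a large fixed $K$ and all small $\epsilon$, we have $\mathcal Lf_K\ge0\ge\mathcal Lf_{-K}$ on $[0,1]$.

Along the chain, $f_K$ is thus a bounded submartingale and $f_{-K}$ a bounded supermartingale. Passing to the limit gives
\begin{equation*}
\frac{f_K(y)}{f_K(1)}\le h(y)\le\frac{f_{-K}(y)}{f_{-K}(1)} .
\end{equation*}
Consequently $h(y)=\ee^{O(\epsilon)}f_0(y)/f_0(1)$, uniformly in $y\in[0,1]$.

It remains to evaluate $f_0$. Since $G(0,\theta(0))=0$,
\begin{equation*}
\Exp[f_0(\epsilon X')]=\epsilon\,\ee^{O(\epsilon)}\,\Exp\int_0^{X'}\ee^{\theta(0)v}dv=\epsilon a\,\ee^{O(\epsilon)}.
\end{equation*}
If $a=b$, then $\theta\equiv0$ and $f_0(1)=1$. Otherwise $V'=\theta$ has constant sign and is bounded away from zero, and an integration by parts gives
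\begin{equation*}
f_0(1)=\epsilon\,\ee^{O(\epsilon)}\times\begin{cases}1/|\theta(0)|&\text{if }b>a,\\ \ee^{V(1)/\epsilon-\Gamma(1)}/\theta(1)&\text{if }b<a.\end{cases}
\end{equation*}
Substitution in (\ref{eq:Ph}) proves (\ref{eq:Phat}). \QED
\end{proof}

In particular, $\hat P$ is irreducible. We use two known formulas for irreducible finite chains \cite[Theorem~1.1 and Corollary~1.4]{PT18}. Let $\hat P(g)$ be the product of the $\hat P_{ss'}$ over the edges of a forest $g$, and let $\Sigma_j\df\sum_{g\in\cG_j}\hat P(g)$. Let $t_{ss'}$ be the mean hitting time of $s'$ from $s$, with $t_{ss}=0$. Then, for every $s$,
\begin{equation}\label{eq:Tree}
\pi^\epsilon_s=\frac1{\Sigma_1}\sum_{g\in\cG_1\text{ rooted at }s}\hat P(g),\qquad
\sum_{s'}\pi^\epsilon_{s'}\,t_{ss'}=\frac{\Sigma_2}{\Sigma_1}.
\end{equation}

\begin{proposition}[Stability of $\pi^\epsilon$]\label{Pr:Finite}
We have $\|\pi^\epsilon-\pi^*\|\le C\epsilon$ and $\epsilon^{-\ell}\ee^{\kappa/\epsilon}\ge c$. Moreover, every p.m.\ $\nu$ on $\cS$ satisfies
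\begin{align}
\|\nu-\pi^\epsilon\|&\le C\epsilon^{-\ell}\ee^{\kappa/\epsilon}\,\|\nu-\nu\hat P\|,\label{eq:Cond}\\
\nu(\cS\setminus\Sink)&\le C\epsilon^{-q}\big(\|\nu-\nu\hat P\|+\ee^{-r_{\min}/\epsilon}\big).\label{eq:SinkB}
\end{align}
\end{proposition}
\begin{proof}
By (\ref{eq:Phat}), $\hat P(g)=\gamma(g)\epsilon^{k(g)}\exp(-r(g)/\epsilon+O(\epsilon))$. The orders $k(g)$ are integers. So the weight of a tree outside $\cG^*$ is $O(\epsilon)$ times that of a tree in $\cG^*$, and the first formula in (\ref{eq:Tree}) gives $\|\pi^\epsilon-\pi^*\|\le C\epsilon$.

The same expansion shows that $\Sigma_2/\Sigma_1$ lies between two constant multiples of $\epsilon^{-\ell}\ee^{\kappa/\epsilon}$. Taking $s$ with $\pi^\epsilon_s\le1/2$ in the second formula shows $\Sigma_2/\Sigma_1\ge1/2$.

Fix $s'$ and put $f(s)\df\pi^\epsilon_{s'}t_{ss'}$, so that $0\le f\le\Sigma_2/\Sigma_1$. The mean return time to $s'$ is $1/\pi^\epsilon_{s'}$, so first-step analysis gives $f-\hat Pf=\pi^\epsilon_{s'}-\Ind_{\{s'\}}$. Integrating against $\nu$ yields
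\begin{equation*}
|\pi^\epsilon_{s'}-\nu_{s'}|\le\|\nu-\nu\hat P\|\,\Sigma_2/\Sigma_1 ,
\end{equation*}
which proves (\ref{eq:Cond}).

Now let $f(s)$ be the mean hitting time of $\Sink$. By (\ref{eq:Phat}) and the definition of $q$, the chain reaches $\Sink$ within $|\cS|$ steps with probability at least $c\epsilon^q$, from every state. Hence $0\le f\le C\epsilon^{-q}$. Outside $\Sink$ we have $f-\hat Pf=1$. Every edge leaving $\Sink$ is worsening, so on $\Sink$ we have $f-\hat Pf\ge-C\epsilon^{-q}\ee^{-r_{\min}/\epsilon}$. Integrating against $\nu$ proves (\ref{eq:SinkB}). \QED
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Main}}

Part (a) follows from Propositions~\ref{Pr:Edge} and~\ref{Pr:Finite}. For its last claim, take $\nu=\pi^\epsilon$ in (\ref{eq:SinkB}) and let $\epsilon\to0$.

Let $\mu$ be any p.m.\ on $\cZ$, and take $\nu$ and $\Upsilon$ from Proposition~\ref{Pr:Approx}. By Propositions~\ref{Pr:Approx} and~\ref{Pr:Finite},
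\begin{align*}
W(\mu,\pi^\epsilon)&\le W(\mu,\nu)+\|\nu-\pi^\epsilon\|\le C\Upsilon\epsilon^{-\ell}\ee^{\kappa/\epsilon},\\
\int D(z,\Sink)\,\mu(dz)&\le W(\mu,\nu)+\nu(\cS\setminus\Sink)\le C\epsilon^{-q}\big(\Upsilon+\ee^{-r_{\min}/\epsilon}\big).
\end{align*}
If $\mu$ is invariant, then $\Upsilon=\lambda M$, which gives (b) and (c). If $\mu$ is the time average in (d), then $\|\mu-\mu P_\lambda\|\le1/t$, which gives (d). \QED

\subsection{Proof of Theorem~\ref{Th:Sharp}}

By Proposition~\ref{Pr:Bounds}, the resistances (\ref{eq:twobytwo}) satisfy $\rho_1=r(1,1/3)\ge2$ and $1/2<\rho_2=r(A,1)<1.645$. As shown after (\ref{eq:twobytwo}), $\pi^*=\delta_{s_1}$ and $\kappa=\rho_2$. Put $v\df3.29/A$. The assumption on $A$ gives
\begin{equation}\label{eq:v}
v<(1-\vartheta)/8<\min\{1/8,\ (1-\vartheta)\kappa\}.
\end{equation}

Let $\epsilon$ be small, let $\ee^{-\vartheta\kappa/\epsilon}\le\lambda\le\epsilon^7$, and let $\mu$ be invariant for $P_\lambda$. By (\ref{eq:Lift}), $\mu$ is also invariant for $P^L_\lambda$. One step of $P^L_\lambda$, called an \emph{epoch}, consists of a round with a nonempty set of tremblers followed by a geometric number $T$ of unperturbed rounds. These sets and lengths form an i.i.d.\ \emph{schedule}, which can be drawn in advance. Call an epoch \emph{regular} if exactly one agent trembles and $T\ge\epsilon^{-5}$. An epoch is irregular with probability
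\begin{equation*}
p\le C\lambda\epsilon^{-5}\le C\epsilon^2 .
\end{equation*}
Let $U\df\{z:D(z,s_2)\le\ee^{-2/\epsilon}\}$, and let $\tau_U\ge1$ be the index of the first epoch that ends in $U$. We show that $\mu(U)\to1$.

\emph{Step 1: entering $U$.} In the first round of an epoch, both agents tremble to action $2$ with probability $\lambda^2/(4\varphi)\ge\lambda/8$. From any starting state, they then repeat this action in all later unperturbed rounds with probability at least
\begin{equation*}
\prod_{j\ge1}\big(1-\ee^{-\epsilon Aj}\big)^2\ge\exp\Big(\frac2{\epsilon A}\int_0^\infty\log(1-\ee^{-t})\,dt\Big)\ge\ee^{-v/\epsilon}.
\end{equation*}
If also $T\ge\epsilon^{-5}$, which has probability at least $1/2$, the epoch ends in $U$. Hence, from every state,
\begin{equation}\label{eq:Enter}
\Exp[\tau_U]\le16\,\lambda^{-1}\ee^{v/\epsilon}.
\end{equation}

\emph{Step 2: a barrier around $s_2$.} Let $y_i$ be the probability that agent $i$ assigns to action $1$, and let $\mathcal O\df\{y_1,y_2\le1/4\}$. When agent $i$ plays $1$, the quantity $\ee^{y_i/\epsilon}$ is multiplied by at most $\ee$. When both agents play $2$, it is multiplied by $\ee^{-Ay_i}$. In the remaining case it does not increase. In an unperturbed round started in $\mathcal O$, its expected relative increment is therefore at most
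\begin{equation*}
(\ee-1)y_i-\tfrac9{16}\big(1-\ee^{-Ay_i}\big)\le y_i\big(\ee-1-\tfrac94(1-\ee^{-2})\big)\le0 .
\end{equation*}
Here we used $A\ge8$ and the concavity of $1-\ee^{-8y}$ on $[0,1/4]$.

Let $N\df\lfloor1/(8\epsilon)\rfloor$. Start in $U$, and fix a schedule with at most $N$ tremble rounds in total. Divide $\ee^{y_1/\epsilon}+\ee^{y_2/\epsilon}$ by $\ee$ once for each elapsed tremble round. The result is a supermartingale until the exit from $\mathcal O$, with initial value at most $2\ee$. Thus
\begin{equation}\label{eq:Barrier}
\Prob[\text{the process ever leaves }\mathcal O]\le2\ee^{1+N-1/(4\epsilon)}\le C\ee^{-1/(8\epsilon)}.
\end{equation}

\emph{Step 3: returning to $U$.} Start at $z\in U$, and let $j$ be the index of the first regular epoch. Extend that epoch forever without further trembles. By (\ref{eq:Lock}), lock-in occurs within $\epsilon^{-5}/2$ rounds after its tremble round, except with probability at most $\ee^{-2/\epsilon}$. If it does, and the limit is $s_2$, then epoch $j$ ends in $U$. There are three cases.
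\begin{itemize}
\item Given $j=1$, the limit has law $Q\Pi(z,\cdot)$. By Proposition~\ref{Pr:Basic}(b) and (\ref{eq:Phat}), it differs from $s_2$ with probability at most $\ee^{-2/\epsilon}/\eta+C\ee^{-\kappa/\epsilon}\le C\ee^{-\kappa/\epsilon}$.
\item The event $2\le j\le N$ has probability at most $p$. Given a schedule in this event, (\ref{eq:Barrier}) shows that the limit differs from $s_2$ with probability at most $C\ee^{-1/(8\epsilon)}$.
\item The event $j>N$ has probability $p^N\le p\,\ee^{1-N}\le Cp\,\ee^{-1/(8\epsilon)}$.
\end{itemize}
Since $\kappa<2$, it follows that, uniformly over $z\in U$,
\begin{equation*}
\Prob[\tau_U>1]\le C\epsilon^2,\qquad
\Prob[\tau_U>N]\le C\big(\ee^{-\kappa/\epsilon}+\lambda\epsilon^{-5}\ee^{-1/(8\epsilon)}\big).
\end{equation*}

\emph{Step 4: conclusion.} The set $U$ is reached almost surely from every state, so Kac's formula gives $\int_U\Exp[\tau_U\mid Z_0=z]\,\mu(dz)=1$. By the Markov property at epoch $N$ and (\ref{eq:Enter}),
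\begin{align*}
1-\mu(U)&\le\sup_{z\in U}\Big(N\,\Prob[\tau_U>1]+16\lambda^{-1}\ee^{v/\epsilon}\,\Prob[\tau_U>N]\Big)\\
&\le C\Big(\epsilon+\ee^{(v-(1-\vartheta)\kappa)/\epsilon}+\epsilon^{-5}\ee^{(v-1/8)/\epsilon}\Big).
\end{align*}
This tends to zero by (\ref{eq:v}). Since $U$ shrinks to $s_2$, we conclude that $\mu\to\delta_{s_2}$. \QED

\section{Conclusions \& Future Work}\label{sec:Concl}

For every finite game with Property~\ref{P:Pos}, we identified the distribution that perturbed learning automata select when trembles are rare and the step-size is small. The error bound is uniform in both parameters and also holds over finite horizons. The condition $\liminf\epsilon\log(1/\lambda)>\kappa$ is sufficient for this selection, and no $\vartheta\kappa$ with fixed $\vartheta<1$ is sufficient in all games.

We do not claim that $\kappa$ is the exact transition point in each individual game, or that the polynomial factors are optimal. When $\epsilon\log(1/\lambda)$ tends to a limit in $(0,\kappa]$, Theorem~\ref{Th:Main}(c) confines play to the sink equilibria but does not say which of them prevails. Theorem~\ref{Th:Sharp} shows that an answer must account for transitions caused by several trembles.

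\end{document}
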